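# Partitioning estimation of residual and local variance for ergodic data: strongly mixing covariates and a characterization in the Markov case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the residual variance, the local variance and the regression function from a stationary ergodic sequence $(X_i,Y_i)$, with no smoothness assumption and no further condition on the dependence of the responses. One fixed partitioning estimator with slowly refined cells is shown to be strongly consistent whenever the covariates alone are strongly mixing, at any rate. Here $Y$ is square integrable for the residual variance and bounded for the two functions. For Markov covariates we obtain a characterization: an estimator consistent for all such responses exists if and only if the chain has no almost invariant sets. For aperiodic chains this is equivalent to strong mixing. Under this condition the partitioning estimator is strongly consistent with the same cell sizes as for independent data. In contrast, no estimator is consistent for all responses if the covariates follow a deterministic dynamical system with atomless invariant distribution, even if the system is known.

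Key words: regression function, residual variance, local variance, partitioning estimation, ergodic process, strong mixing, Markov chain, strong consistency.

AMS Subject classification: 62G08, 62G20, 62M05, 37A25.

## 1 Introduction

For a random vector $X$ in $\mathbb R^d$ with distribution $\mu$ and a square integrable real random variable $Y$, set

$$m(x):=\mathbf E\{Y|X=x\},\qquad \sigma^2(x):=\mathbf E\{(Y-m(X))^2|X=x\},\qquad V:=\int\sigma^2\,d\mu. \tag{1}$$

The residual variance $V$ is the part of the mean squared error that no predictor based on $X$ can remove. The local variance $\sigma^2$ shows where this error arises.

For independent observations these quantities can be estimated without smoothness assumptions. Ferrario and Walk [6] proved strong consistency, for bounded $Y$, of the estimator of $V$ due to Evans and analyzed by Liitiäinen et al. [10]. It averages the products $(Y_i-Y_j)(Y_i-Y_l)$, where $X_j$ and $X_l$ are the first and second nearest neighbors of $X_i$. They also localized it by partitioning in order to estimate $\sigma^2$. A related estimator is studied by Devroye et al. [4]. Estimators of this kind are often applied to time series and dynamical systems (see Evans and Jones [5]), where independence is not available.

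For stationary ergodic data, Nobel [15] showed that no regression estimate is always consistent; Adams and Nobel [1] proved the same for density estimation. Positive results usually involve the joint law of covariates and responses. They assume mixing of the pairs at a specified rate, or tune the estimator to the joint process [7, 19]. Others assume a known Lipschitz constant or variation bound for $m$ [20, 14], or noise that is independent of the covariates and has known mixing rates [16].

Hanneke [8] and Blanchard and Jaillet [2] impose dependence conditions on the covariates only, and we adopt this point of view. They construct sequential predictors whose average loss is asymptotically at most that of any fixed function. Such a predictor can exploit the past and do strictly better than $V$, so its loss does not identify $V$.

Throughout, $\mathbb X=(X_i)_{i\in\mathbb Z}$ is a stationary ergodic sequence in $\mathbb R^d$, and $T$ denotes the shift. A **response** is any real sequence $(Y_i)$ such that $(X_i,Y_i)_{i\in\mathbb Z}$ is stationary and ergodic with $\mathbf E Y_0^2<\infty$. It may have arbitrarily long memory and may depend on past and future covariates. The quantities (1) refer to $(X_0,Y_0)$, and the data are $(X_1,Y_1),\dots,(X_n,Y_n)$. We ask for which $\mathbb X$ they can be estimated consistently for *every* response.

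Two notions enter the answer. The sequence $\mathbb X$ is **strongly mixing** if

$$\alpha(n):=\sup\{|\mathbf P(C\cap C')-\mathbf P(C)\mathbf P(C')|:\ C\in\sigma(X_i,i\le0),\ C'\in\sigma(X_i,i\ge n)\}\to0 .$$

For a Borel set $A$ let $\partial(A):=\mathbf E|1_A(X_0)-1_A(X_1)|$. We say that $\mathbb X$ has **no almost invariant sets** if

$$\inf\{\partial(A):\ \delta\le\mu(A)\le1-\delta\}>0\qquad\text{for every }\delta>0. \tag{2}$$

This is the analogue of strong ergodicity for group actions (Schmidt [18]).

In Section 2 we show that one partitioning estimator is strongly consistent for all strongly mixing $\mathbb X$, with no mixing rate. This holds for every response in the case of $V$, and for every bounded response in the case of $m$ and $\sigma^2$. The main step, Lemma 2.2, transfers a uniform law of large numbers from the covariates to every bounded response.

In Section 3 we show that none of $V$, $m$, $\sigma^2$ can be estimated for all responses if (2) fails. Unlike in [15], the covariate process is fixed in advance and may be known to the statistician.

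In Section 4 we prove that for Markov chains (2) is also sufficient, with the cell sizes familiar from independent data. Thus, for Markov covariates, if any estimator succeeds for all bounded responses, then the ordinary partitioning estimator does. For non-Markov covariates we claim no characterization.

## 2 Residual and Local Variance Estimation: Strong Consistency

Let $\mathcal P_n$ be countable Borel partitions of $\mathbb R^d$ such that, for each ball $S$,

$$\sup\{\operatorname{diam}A:\ A\in\mathcal P_n,\ A\cap S\ne\emptyset\}\to0. \tag{3}$$

Let $I_n(x)$ be the set of indices $1\le i\le n$ for which $X_i$ lies in the cell containing $x$. With $0/0:=0$, define

$$m_n(x):=\frac{\sum_{i\in I_n(x)}Y_i}{\#I_n(x)},\qquad
\sigma_n^2(x):=\frac{\sum_{i\in I_n(x)}(Y_i-m_n(x))^2}{\#I_n(x)},\qquad
V_n:=\frac1n\sum_{i=1}^n\sigma_n^2(X_i).$$

We write $\mu_n$ for the empirical distribution of $X_1,\dots,X_n$.

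The value $\sigma_n^2(x)$ is the average of $(Y_i-Y_j)(Y_i-Y_l)$ over *all* $i,j,l\in I_n(x)$. Two nearest neighbors, as in [6], do not suffice for dependent data. For example, let $(X_i,Y_i)$ stay unchanged with probability $9/10$, and otherwise be redrawn uniformly from $[0,1]\times\{-1,1\}$. Then $V=1$. But the nearest neighbor product vanishes whenever $X_i$ is repeated in the sample, so its average has upper limit at most $4/100$.

**Theorem 2.1** *Let $(\mathcal P_n)$ be nested partitions satisfying (3) and $\#\mathcal P_n\le\frac14\log_2\log_2n$ for large $n$. If $\mathbb X$ is strongly mixing, then for every response*

$$V_n\to V\quad a.s., \tag{4}$$

*and for every bounded response*

$$\int|m_n-m|^2\,d\mu\to0,\qquad\int|\sigma_n^2-\sigma^2|\,d\mu\to0\quad a.s. \tag{5}$$

One may take the dyadic cubes of side $2^{-l}$ in $[-l,l)^d$ together with the complement of $[-l,l)^d$, where $l=l_n\uparrow\infty$ slowly. We do not claim that the bound on the number of cells is optimal.

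The proof needs three lemmas. Call a nondecreasing sequence $(M_n)$ of positive integers **admissible** for $\mathbb X$ if, for all $k\ge1$ and $\delta>0$,

$$\lim_{a\to\infty}\ \sup_{(g_j)}\ \mathbf P\Big\{\sup_{n\ge a}\max_{j\le M_n}\Big|\frac1n\sum_{i=1}^ng_j(X_i,\dots,X_{i+k-1})-\mathbf Eg_j(X_1,\dots,X_k)\Big|>\delta\Big\}=0. \tag{6}$$

The outer supremum is over all sequences of Borel functions $g_j:\mathbb R^{dk}\to[-1,1]$. This condition involves the covariates only.

**Lemma 2.2** *Let $(M_n)$ be admissible, and let $f_1,f_2,\dots:\mathbb R^d\to[-1,1]$ be Borel functions, each taking finitely many values. Then for every bounded response*

$$\max_{j\le M_n}\Big|\frac1n\sum_{i=1}^nY_if_j(X_i)-\mathbf E\{Y_0f_j(X_0)\}\Big|\to0\quad a.s.$$

If the assertion failed, the residuals would correlate with functions of the covariates on many widely separated time scales. We show that different scales give almost orthogonal sequences, and a bounded sequence cannot correlate with many of these. The layered construction is adapted from the proof of the return times theorem by Bourgain, Furstenberg, Katznelson and Ornstein [3].

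**Proof** We work on the path space of $(X_i,Y_i)$ and assume $|Y_0|\le1/2$. Put $\varepsilon_i:=Y_i-m(X_i)$, so that $|\varepsilon_i|\le1$. By (6) for the functions $mf_j$, it suffices to show

$$D_n:=\max_{j\le M_n}\Big|\frac1n\sum_{i=1}^n\varepsilon_if_j(X_i)\Big|\to0\quad a.s.$$

Since $(n+1)D_{n+1}\ge nD_n\circ T-1$, the variable $D:=\limsup D_n$ satisfies $D\ge D\circ T$. Hence it is a.s. constant. Suppose that $D>2c>0$.

In the first step we remove the coarse part of the $f_j$. For a finite Borel partition $\mathcal Q$, let $\Pi f$ denote the function of $\mu$-averages of $f$ over its cells, with value zero on null cells. Because $\mathbf E\{\varepsilon_0|X_0\}=0$, the ergodic theorem gives

$$\sup_{|f|\le1}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\,\Pi f(X_i)\Big|\le\sum_{A\in\mathcal Q}\Big|\frac1n\sum_{i=1}^n\varepsilon_i1_A(X_i)\Big|\to0\quad a.s.$$

Therefore, for every such $\mathcal Q$,

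$$\limsup_{n\to\infty}\max_{j\le M_n}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\,\frac{f_j-\Pi f_j}2(X_i)\Big|>c\quad a.s. \tag{7}$$

In the second step we choose the time scales. Fix an integer $J>8/c^2$ and set $\eta:=1/(6J^2)$. For $r=1,\dots,J$ we successively choose a finite partition $\mathcal Q_r$, with averaging operator $\Pi_r$, and positive integers $a_r\le b_r$. Write

$$h_{r,j}:=(f_j-\Pi_rf_j)/2.$$

Let $\mathcal Q_1$ be trivial. For $r>1$ let $\mathcal Q_r$ be generated by the functions $h_{s,j}$ with $s<r$ and $j\le M_{b_s}$. Then

$$\int h_{s,j}\,h_{r,j'}\,d\mu=0\qquad(s<r,\ j\le M_{b_s},\ j'\ge1). \tag{8}$$

For a Borel function $g$ with $|g|\le1$ define the event

$$B_r(g):=\Big\{\max_{a_r\le n\le b_r}\max_{j\le M_n}\Big|\frac1n\sum_{i=1}^n(h_{r,j}\,g)(X_i)-\int h_{r,j}\,g\,d\mu\Big|>\eta\Big\}.$$

It depends only on $X_1,\dots,X_{b_r}$, and $B_r(-g)=B_r(g)$. Let $G_r$ be the event that there are $n\in[a_r,b_r]$ and $h\in\{\pm h_{r,j}:j\le M_n\}$ with

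$$\frac1n\sum_{i=1}^n\varepsilon_ih(X_i)>c
\qquad\text{and}\qquad
\frac1n\sum_{t=0}^{n-1}1_{B_s(h)}\circ T^t\le2\eta\quad\text{for all }s<r. \tag{9}$$

We claim that, with $b_0:=1$, one can arrange

$$a_r\ge b_{r-1}/\eta,\qquad\sup_g\mathbf P(B_r(g))\le\eta,\qquad\mathbf P(G_r)\ge1-\eta. \tag{10}$$

The second requirement holds for large $a_r$, whatever $b_r$ is, by (6) with $k=1$. Next, for each $s<r$, apply (6) with $k=b_s$ to the indicators of $B_s(h_{r,j})$, $j\ge1$. Their expectations are at most $\eta$ by induction. Thus, for large $a_r$, with probability at least $1-\eta/2$ the second part of (9) holds for all $n\ge a_r$ and all $h=\pm h_{r,j}$ with $j\le M_n$. Finally, by (7), choose $b_r$ so large that the first part of (9) holds for some permitted $n$ and $h$ with probability at least $1-\eta/2$. This gives (10).

In the third step we construct the layers. By the ergodic theorem there are a path $\omega$ and an integer $N\ge b_J/\eta$ such that, for each $r$,

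$$\#\{0\le t<N:\ T^t\omega\notin G_r\}\le2\eta N. \tag{11}$$

A layer is a family of disjoint integer intervals. Layer $J+1$ consists of $(0,N]$ alone. We build the layers $r=J,\dots,1$ in this order and attach a function to each of their intervals.

To build layer $r$, scan each interval $(u,v]$ of layer $r+1$, starting at $t=u$ and stopping at $t=v$. Call the current position $t$ usable if

1. $t\le v-b_r$,
2. $T^t\omega\in G_r$,
3. $T^t\omega\notin B_r(h')$ for every function $h'$ attached to an interval of the layers $r+1,\dots,J$ that contains $t+1$.

If $t$ is usable, take $n$ and $h$ satisfying (9) for the path $T^t\omega$. Put $(t,t+n]$ into layer $r$, attach $h$ to it, and continue at $t+n$. Otherwise leave the point $t+1$ uncovered and continue at $t+1$.

Condition 1 fails at most $\eta N$ times, because the intervals of layer $r+1$ have length at least $b_r/\eta$. Condition 2 fails at most $2\eta N$ times by (11). For each higher layer, condition 3 fails at most $2\eta N$ times, by the second part of (9) for the intervals of that layer. Each stage therefore loses at most $(2J+1)\eta N$ points. Hence every layer covers at least $(1-3J^2\eta)N=N/2$ points.

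Set $U^r_i:=h(X_i)$ if $i$ lies in an interval of layer $r$ with attached function $h$, and $U_i^r:=0$ otherwise. Write $\langle U,U'\rangle:=N^{-1}\sum_{i=1}^NU_iU_i'$. The first part of (9) gives $\langle\varepsilon,U^r\rangle\ge c/2$. For $r<r'$, each interval of layer $r$ lies in a single interval of layer $r'$. Condition 3 and (8) then give $|\langle U^r,U^{r'}\rangle|\le\eta$. By the Cauchy-Schwarz inequality,

$$\frac{Jc}2\le\Big\langle\varepsilon,\sum_{r=1}^JU^r\Big\rangle\le\sqrt{J+J^2\eta}\le\sqrt{2J}.$$

This contradicts $J>8/c^2$. ■

**Lemma 2.3** *The sequence $M_n:=\max\{1,\lfloor(\frac13\log_2n)^{1/3}\rfloor\}$ is admissible for every strongly mixing $\mathbb X$.*

**Proof** The sequence of $k$-blocks of $\mathbb X$ is again strongly mixing, so we may take $k=1$. Set

$$A_L^j:=\frac1L\sum_{i=1}^L\big(g_j(X_i)-\mathbf Eg_j(X_0)\big).$$

We have $|\mathbf{Cov}(g_j(X_0),g_j(X_l))|\le4\alpha(l)$. Hence $\mathbf E|A^j_L|\le u(L)$ for a nonincreasing function $u$ that tends to zero and depends only on the mixing coefficients.

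In the first step we find, for each $j$, a scale on which a past average and a future average nearly agree. Let $\tau_j$ be the spectral measure on $[-\pi,\pi]$ of the centered sequence $g_j(X_i)$. Its mass is at most one, and

$$\mathbf E\big|A_L^j\circ T^{-L}-A_L^j\circ T^L\big|^2
=\int\Big|\frac1L\sum_{l=1}^Le^{\mathrm il\theta}\Big|^2\,4\sin^2(L\theta)\,\tau_j(d\theta)
\le4\pi^2\int\min\{(L\theta)^2,(L\theta)^{-2}\}\,\tau_j(d\theta).$$

The sum of the right-hand side over $L=2^s$, $s\ge0$, is bounded by an absolute constant $c_0^2$. So there is $L_j=2^s$ with $j^3<s\le2j^3$ such that

$$Z_j:=|A^j_{L_j}|\circ T^{-L_j},\qquad Z_j':=|A^j_{L_j}|\circ T^{L_j}$$

satisfy $\mathbf E|Z_j-Z_j'|\le c_0j^{-3/2}$. Here $Z_j$ depends on $(X_i)_{i\le0}$ and $Z_j'$ on $(X_i)_{i>L_j}$.

In the second step we show that the $Z_j$ with large $j$ are simultaneously small. Fix $\eta\in(0,1)$ and an integer $J$. Integrating over the threshold shows that some $t\in[\eta,2\eta]$ satisfies

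$$\sum_{j\ge J}\mathbf P\big(\{Z_j>t\}\,\triangle\,\{Z_j'>t\}\big)\le\Delta_J:=\frac{c_0}\eta\sum_{j\ge J}j^{-3/2}.$$

Let $C_l:=\{\max_{J\le j\le l}Z_j>t\}$, define $C_l'$ in the same way with $Z_j'$, and put $q_l:=\mathbf P(C_l)$. Then

$$q_l\le\mathbf P(C_l\cap C_l')+\Delta_J\le q_l(q_l+\Delta_J)+\alpha(2^{J^3})+\Delta_J,$$

so that

$$q_l(1-q_l)\le\beta_J:=\alpha(2^{J^3})+2\Delta_J.$$

The sequence $q_l$ starts from $q_{J-1}:=0$ and has increments at most $u(2^{J^3})/\eta$. Choose $J$, independently of the $g_j$, so that this bound is at most $1/4$ and $\beta_J\le\eta/8$. Then $q_l$ never lies in $[1/4,3/4]$ and cannot jump over this interval. Thus $q_l<1/4$, and hence $q_l\le\frac43\beta_J$, for all $l$. Since $Z_j\le2$, we obtain

$$\mathbf E\sup_{j\ge J}Z_j\le3\eta.$$

In the last step we pass to longer averages. For $j<J$ replace $L_j$, also in the definition of $Z_j$, by a fixed $L$ with $Ju(L)\le\eta$. Then $W:=\sup_{j\ge1}Z_j$ satisfies $\mathbf EW\le4\eta$. For $n$ large, independently of the $g_j$, all $j\le M_n$ satisfy $L_j\le n^{2/3}$. Comparing $A_n^j$ with the average of $n$ consecutive moving averages of length $L_j$ gives

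$$\max_{j\le M_n}|A_n^j|\le\frac1n\sum_{i=1}^nW\circ T^i+4n^{-1/3}.$$

By the maximal ergodic inequality, the probability that the first term exceeds $\sqrt\eta$ for some $n$ is at most $4\sqrt\eta$. As $\eta$ is arbitrary, (6) follows. ■

**Lemma 2.4** *Assume (3). Suppose that every bounded response $(Z_i)$ satisfies*

$$\sum_{A\in\mathcal P_n}\Big|\frac1n\sum_{i=1}^nZ_i1_A(X_i)-\mathbf E\{Z_01_A(X_0)\}\Big|\to0\quad a.s. \tag{12}$$

*Then (4) holds for every response and (5) for every bounded response.*

**Proof** Let first $|Y_0|\le L$, and let $\bar m_n$ be the function of $\mu$-averages of $m$ over the cells of $\mathcal P_n$. Cell averaging is a contraction of $L_1(\mu)$, and continuous functions with compact support are dense. Hence (3) gives $\int|\bar m_n-m|\,d\mu\to0$. On each cell $A$,

$$\mu(A)\,|m_n-\bar m_n|\le L|\mu_n(A)-\mu(A)|+\Big|\frac1n\sum_{i=1}^nY_i1_A(X_i)-\mathbf E\{Y_01_A(X_0)\}\Big|.$$

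By (12) for $Z_i=1$ and $Z_i=Y_i$, we get $m_n\to m$ in $L_1(\mu)$ a.s., and by boundedness also in $L_2(\mu)$. The same holds for the response $(Y_i^2)$. Since $\sigma_n^2$ is the cell mean of the $Y_i^2$ minus $m_n^2$, (5) follows. Then (4) follows from

$$\Big|V_n-\int\sigma_n^2\,d\mu\Big|\le L^2\sum_{A\in\mathcal P_n}|\mu_n(A)-\mu(A)|.$$

In general, $\sqrt{V_n}$ is the empirical $L_2$ distance from $(Y_1,\dots,Y_n)$ to the space of vectors that are constant on each cell. Likewise $\sqrt V$ is the $L_2$ distance from $Y_0$ to the functions of $X_0$. Let $Y_i^{[L]}$ be $Y_i$ truncated to $[-L,L]$. The bounded case, the triangle inequality and the ergodic theorem give

$$\limsup_{n\to\infty}\big|\sqrt{V_n}-\sqrt V\big|\le2\big(\mathbf E|Y_0-Y_0^{[L]}|^2\big)^{1/2}\quad a.s.$$

Now let $L\to\infty$. ■

**Proof of Theorem 2.1** Let $\mathcal F_n$ be the set of $\pm1$-valued functions that are constant on the cells of $\mathcal P_n$. These sets increase, so their union can be listed as $f_1,f_2,\dots$ with each $\mathcal F_n$ an initial segment. For large $n$ we have $\#\mathcal F_n\le(\log_2n)^{1/4}\le M_n$, with $M_n$ from Lemma 2.3. The sum in (12) equals

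$$\max_{f\in\mathcal F_n}\Big|\frac1n\sum_{i=1}^nZ_if(X_i)-\mathbf E\{Z_0f(X_0)\}\Big|.$$

It tends to zero a.s. by Lemmas 2.2 and 2.3. Lemma 2.4 yields the assertion. ■

## 3 Almost Invariant Sets: Impossibility of Estimation

In this section $\mathbb X$ is any stationary ergodic sequence. Estimators are measurable functions of the data and may depend on the law of $\mathbb X$. Weak consistency for $m$ or $\sigma^2$ means that the $L_1(\mu)$ error tends to zero in probability.

**Theorem 3.1** *Suppose that (2) fails. Let $\Theta_n$ be real statistics that tend to zero in probability for every noiseless response $Y_i=g(X_i)$ with Borel $g:\mathbb R^d\to\{-1,1\}$. Then there is a $\pm1$-valued response with*

$$m=0,\qquad\sigma^2=1,\qquad V=1,$$

*for which $\Theta_n\to0$ in probability along a subsequence. Consequently, none of $V$, $m$, $\sigma^2$ has an estimator that is weakly consistent for all $\pm1$-valued responses.*

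The proof uses the relation between almost invariant sets and limits of coboundaries, which goes back to Schmidt [18]. We need Pettis's theorem together with the Baire property of analytic sets ([9], Theorems 9.9 and 21.6).

**Lemma 3.2** *Let $H$ be a nonmeager subset of a Polish group, and suppose that $H$ is a continuous image of a Polish space. Then $H^{-1}H$ contains a neighborhood of the identity.*

**Proof of Theorem 3.1** Let $\mathbb G$ be the multiplicative group of $\pm1$-valued measurable functions of the path $\mathbb X$, modulo null sets. With the metric $\mathbf P\{G\ne G'\}$ it is a Polish group. The map $\psi(G):=G\cdot(G\circ T)$ is a continuous homomorphism, and by ergodicity its kernel is $\{-1,1\}$. Let $\mathbb K$ be the closure of the subgroup

$$\mathbb K_0:=\{g(X_0)g(X_1):\ g:\mathbb R^d\to\{-1,1\}\text{ Borel}\}.$$

For $c\in\mathbb K$, let $Y_0$ be a fair sign independent of $\mathbb X$, and define

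$$Y_{i+1}=Y_i\cdot(c\circ T^i),\qquad i\in\mathbb Z. \tag{13}$$

The map $(\omega,y)\mapsto(T\omega,c(\omega)y)$ preserves the law of $(\mathbb X,Y_0)$. Thus $(X_i,Y_i)$ is stationary, with $m=0$, $\sigma^2=1$ and $V=1$.

In the first step we show that $\Theta_n$ tends to zero along a subsequence for a generic $c$. Let $\Psi_n(c):=\mathbf E\min\{|\Theta_n|,1\}$ under (13). The samples belonging to $c$ and $c'$ coincide with probability at least $1-n\mathbf P\{c\ne c'\}$, so $\Psi_n$ is continuous. For $c=g(X_0)g(X_1)$ we have $Y_i=\zeta g(X_i)$ with a fair sign $\zeta$ independent of $\mathbb X$. This is a mixture of two noiseless responses, so $\Psi_n(c)\to0$. Therefore

$$\{c\in\mathbb K:\ \liminf_n\Psi_n(c)=0\}=\bigcap_N\bigcup_{n\ge N}\{\Psi_n<1/N\}$$

is a dense $G_\delta$ subset of $\mathbb K$.

In the second step we show that (13) is ergodic for a generic $c$. Write a bounded invariant function as $F_0(\omega)+yF_1(\omega)$. Then $F_0\circ T=F_0$ and $c\cdot(F_1\circ T)=F_1$. Hence $F_0$ and $|F_1|$ are constant. So ergodicity can fail only if $c\in\psi(\mathbb G)$, and it remains to show that $\psi(\mathbb G)\cap\mathbb K$ is meager in $\mathbb K$.

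Since (2) fails, there are $\delta>0$ and sets $A_j$ with $\delta\le\mu(A_j)\le1-\delta$ and $\partial(A_j)\to0$. Put $s_j:=1-2\cdot1_{A_j}(X_0)$. Then $\psi(s_j)\to1$ in $\mathbb K$.

Cover the closed subgroup $\psi^{-1}(\mathbb K)$ by countably many relatively open sets $O$ of diameter less than $\delta$. Suppose that some $\psi(O)$ is nonmeager in $\mathbb K$. By Lemma 3.2, for large $j$ there are $G,G'\in O$ with $\psi(s_j)=\psi(GG')$, that is, $s_j=\pm GG'$. But $\mathbf P\{GG'=-1\}<\delta$, which contradicts $\delta\le\mu(A_j)\le1-\delta$. So every $\psi(O)$ is meager.

By the Baire category theorem, some $c$ has the properties of both steps. This proves the first assertion.

For the consequence, suppose that $\hat V_n$, $\hat m_n$ or $\hat\sigma_n^2$ is weakly consistent for all $\pm1$-valued responses. Take $\Theta_n$ to be, respectively,

$$\hat V_n,\qquad1-\int\min\{|\hat m_n|,1\}\,d\mu,\qquad\int\min\{|\hat\sigma_n^2|,1\}\,d\mu.$$

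Then $\Theta_n\to0$ in probability for the noiseless responses, while $\Theta_n\to1$ in probability for the response just constructed. This is a contradiction. ■

**Corollary 3.3** *Suppose that $X_{i+1}=F(X_i)$ for a Borel map $F$, and that $\mu$ has no atoms. Then (2) fails, so the conclusions of Theorem 3.1 hold.*

**Proof** Take a set $C$ of small positive measure, and let $\tau(x):=\min\{t\ge0:F^t(x)\in C\}$. By ergodicity $\tau<\infty$ a.e., and $\mu\{\tau=t\}\le\mu(C)$ for each $t$. Choose $t$ so that $A:=\{\tau\le t\}$ has measure in $[\frac12,\frac12+\mu(C)]$. If $X_0\in A$ and $X_1\notin A$, then $X_0\in C$. By stationarity,

$$\partial(A)=2\,\mathbf P\{X_0\in A,X_1\notin A\}\le2\mu(C).$$

Since $\mu(C)$ can be arbitrarily small, (2) fails. ■

## 4 Markov Covariates: A Characterization

We now allow the partitions that are customary for independent data. Besides (3) we require only that, for each ball $S$,

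$$\#\{A\in\mathcal P_n:\ A\cap S\ne\emptyset\}=o(n). \tag{14}$$

For cubes of side $h_n$, the two conditions mean $h_n\to0$ and $nh_n^d\to\infty$. We call a chain **aperiodic** if there are no $p\ge2$ and Borel $e:\mathbb R^d\to\mathbb Z/p\mathbb Z$ with $e(X_1)=e(X_0)+1$ a.s.

**Theorem 4.1** *Let $\mathbb X$ be a stationary ergodic Markov chain in $\mathbb R^d$. The following are equivalent.*

*a) $\mathbb X$ has no almost invariant sets.*

*b) For all partitions satisfying (3) and (14), assertion (4) holds for every response and (5) holds for every bounded response.*

*c) At least one of $V$, $m$, $\sigma^2$ has an estimator, possibly depending on the law of $\mathbb X$, that is weakly consistent for all $\pm1$-valued responses.*

*If the chain is aperiodic, these are also equivalent to*

*d) $\mathbb X$ is strongly mixing.*

The pairs $(X_i,Y_i)$ need not form a Markov chain, and no transition density or spectral gap is assumed. For the proof we need Lemma 4.3, which rests on the isoperimetric Lemma 4.2, and Lemma 4.4. Lemma 4.2 is a variant of the fact that strongly ergodic group actions have a local spectral gap (see Marrakchi [13]).

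**Lemma 4.2** *Assume (2) and let $0<\eta\le1/4$. There are $K<\infty$ and a Borel set $B$ with $\mu(B)\le\eta$ such that*

$$\mu(A\setminus B)\le K\,\partial(A)\qquad\text{whenever }\mu(A)\le1/2.$$

**Proof** Choose $K>0$ with $K\partial(A)\ge1$ whenever $\eta\le\mu(A)\le3/4$. The function $\Phi(A):=\mu(A)-K\partial(A)$ is continuous under convergence in measure and satisfies

$$\Phi(A)+\Phi(A')\le\Phi(A\cup A')+\Phi(A\cap A'). \tag{15}$$

Let $s:=\sup\{\Phi(A):\mu(A)\le3/4\}\ge0$. By the choice of $K$, the conditions $\mu(A)\le3/4$ and $\Phi(A)>-1/4$ imply $\mu(A)<\eta$.

For $j\ge1$ choose $A_j$ with $\mu(A_j)\le3/4$ and $\Phi(A_j)\ge s-2^{-j-3}$. By (15) and induction on $l'$,

$$\Phi\Big(\bigcup_{j=l}^{l'}A_j\Big)\ge s-\sum_{j=l}^{l'}2^{-j-3},\qquad\mu\Big(\bigcup_{j=l}^{l'}A_j\Big)<\eta.$$

Hence $B:=\limsup_jA_j$ satisfies $\mu(B)\le\eta$ and $\Phi(B)=s$. If $\mu(A)\le1/2$, then $\Phi(A\cup B)\le s$. So (15) gives $\Phi(A)\le\Phi(A\cap B)\le\mu(A\cap B)$, which is the assertion. ■

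**Lemma 4.3** *If $\mathbb X$ is a Markov chain satisfying (2), then every nondecreasing sequence of positive integers with $\log M_n=o(n)$ is admissible.*

**Proof** Fix $\eta$, and take $B$ and $K$ from Lemma 4.2. In the first step we show that, for $|g|\le1$ and $n\ge4K/\eta$, the event

$$C:=\Big\{\int g\,d\mu_n-\int g\,d\mu>10\eta,\ \ \mu_n(B)\le2\eta\Big\}$$

satisfies

$$\mathbf P(C)\le\exp\big(-n\eta^2/(32K^2)\big). \tag{16}$$

Suppose $\mathbf P(C)=e^{-\ell}>0$. The probability measure $\mathbf E\{\mu_n(\cdot)|C\}$ has a bounded density $p$ with respect to $\mu$, and

$$\int|p-1|\,d\mu\ge10\eta,\qquad\int_Bp\,d\mu\le2\eta.$$

Let $t_0\in[0,2]$ be a median of $p$ under $\mu$. Apply Lemma 4.2 to $\{p>t\}$ for $t\ge t_0$ and to $\{p\le t\}$ for $t<t_0$, and integrate over $t$. This gives

$$\int_{B^c}|p-t_0|\,d\mu\le K\,\mathbf E|p(X_0)-p(X_1)|.$$

Moreover $\int_B|p-t_0|\,d\mu\le4\eta$ and $\int|p-1|\,d\mu\le2\int|p-t_0|\,d\mu$. Therefore

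$$\mathbf E|p(X_0)-p(X_1)|\ge\eta/K. \tag{17}$$

For an upper bound we use a forward and a backward martingale, in the manner of Lyons and Zheng [12]. Put $\varphi(x,y):=\operatorname{sign}(p(x)-p(y))$ and

$$\varphi_+(x):=\mathbf E\{\varphi(X_0,X_1)|X_0=x\},\qquad\varphi_-(y):=\mathbf E\{\varphi(X_0,X_1)|X_1=y\},$$

$$R_+:=\sum_{i=1}^n\big(\varphi_+(X_i)-\varphi(X_i,X_{i+1})\big),\qquad R_-:=\sum_{i=1}^n\big(\varphi(X_{i-1},X_i)-\varphi_-(X_i)\big).$$

The $\varphi$-terms in $R_++R_-$ telescope, so

$$\mathbf E|p(X_0)-p(X_1)|=\int(\varphi_+-\varphi_-)\,p\,d\mu\le\frac{\mathbf E\{R_++R_-|C\}+2}n.$$

By the Markov property, $R_+$ is a sum of martingale differences, and so is $R_-$ in reversed time. Conditionally, each difference ranges over an interval of length 2. Hoeffding's lemma gives $\mathbf Ee^{\lambda R_\pm}\le e^{n\lambda^2/2}$. By Jensen's inequality, $\lambda\mathbf E\{R_\pm|C\}\le\ell+n\lambda^2/2$ for all $\lambda>0$, and hence $\mathbf E\{R_\pm|C\}\le\sqrt{2n\ell}$. Together with (17),

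$$\eta/K\le2\sqrt{2\ell/n}+2/n,$$

which proves (16).

In the second step let $g$ be a function of $k$-blocks with $|g|\le1$, and put $\bar g(x):=\mathbf E\{g(X_1,\dots,X_k)|X_1=x\}$. Along each residue class modulo $k$, the variables

$$\xi_i:=g(X_i,\dots,X_{i+k-1})-\bar g(X_i)$$

are martingale differences. Hölder's inequality and Hoeffding's lemma give $\mathbf E\exp(\lambda\sum_{i=1}^n\xi_i)\le e^{kn\lambda^2/2}$. Thus

$$\mathbf P\Big\{\Big|\sum_{i=1}^n\xi_i\Big|>n\eta\Big\}\le2e^{-n\eta^2/(2k)}.$$

Apply this to each $g_j$, and (16) to $\pm\bar g_j$. For $\delta=11\eta$ and $a\ge4K/\eta$, the probability in (6) is at most

$$\mathbf P\Big\{\sup_{n\ge a}\mu_n(B)>2\eta\Big\}+2\sum_{n\ge a}M_n\Big(e^{-n\eta^2/(32K^2)}+e^{-n\eta^2/(2k)}\Big).$$

This bound does not depend on the $g_j$. It tends to zero as $a\to\infty$, by the ergodic theorem and $\log M_n=o(n)$. ■

The next lemma is close to Rosenblatt's results on uniform ergodicity [17]. We include a proof of the form needed here.

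**Lemma 4.4** *An aperiodic stationary Markov chain satisfying (2) is strongly mixing.*

**Proof** Let $Q$ be the transition operator and $\|\cdot\|$ the norm of $L_2(\mu)$. By the Markov property,

$$\alpha(n)\le\sup\Big\{\|Q^nf\|:\ |f|\le1,\ \int f\,d\mu=0\Big\}.$$

Suppose that $\alpha(n)>c>0$ for all $n$. For each $L$ choose such an $f$ with $\|Q^{2L^2}f\|\ge c$. The sequence $\|Q^tf\|^2$, $0\le t\le2L^2$, is nonincreasing and bounded by one. So it drops by at most $1/L$ over some stretch $[t-L,t+L]\subset[0,2L^2]$.

Set $g_l:=Q^{t-l}f$ for $|l|\le L$, and $g_l:=0$ otherwise. For $-L<l\le L$ we have $Qg_l=g_{l-1}$, and therefore

$$\mathbf E|g_l(X_1)-g_{l-1}(X_0)|^2=\|g_l\|^2-\|g_{l-1}\|^2\le1/L.$$

Let $\Gamma_L(x):=(g_l(x))_{l\in\mathbb Z}\in[-1,1]^{\mathbb Z}$. Along a subsequence, $(\Gamma_L(X_0),\Gamma_L(X_1))$ converges in distribution to $(\gamma,R\gamma)$, where $(R\gamma)_l=\gamma_{l-1}$. The law $\nu$ of $\gamma$ is $R$-invariant. It is not a point mass, because $\mathbf E\gamma_0=0$ and $\mathbf E\gamma_0^2\ge c^2$.

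For each $\nu$-continuity set $C$,

$$\mu(\Gamma_L^{-1}C)\to\nu(C),\qquad\partial(\Gamma_L^{-1}C)\to\nu(C\,\triangle\,R^{-1}C).$$

Continuity sets approximate all Borel sets in measure. Hence (2) carries over to the deterministic sequence $(R^i\gamma)$. In particular $\nu$ is ergodic, and by the argument of Corollary 3.3 it has an atom. So $\nu$ is uniform on a cycle of some length $p\ge2$.

Partition $[-1,1]^{\mathbb Z}$ into $p$ continuity sets, each containing one point of the cycle, and pull them back by $\Gamma_L$. This gives functions $e_L:\mathbb R^d\to\mathbb Z/p\mathbb Z$ with

$$\mathbf P\{e_L(X_1)\ne e_L(X_0)+1\}\to0.$$

As $L,L'\to\infty$, every level set $A$ of $e_L-e_{L'}$ satisfies $\partial(A)\to0$. By (2), the largest of their measures tends to one. After passing to a further subsequence and adding constants, the $e_L$ therefore converge a.e. The limit $e$ satisfies $e(X_1)=e(X_0)+1$ a.s., contrary to aperiodicity. ■

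**Proof of Theorem 4.1** Assume a) and fix a ball $S$. Let $\mathcal F_n$ consist of the functions $\sum\pm1_A$, where the sum runs over the cells of $\mathcal P_n$ that meet $S$. By (14), $\mathcal F_n$ is finite for $n\ge n_0$, and $\log\#\mathcal F_n=o(n)$. List $\mathcal F_{n_0},\mathcal F_{n_0+1},\dots$ consecutively. Put $M_n:=\sum_{l=n_0}^n\#\mathcal F_l$ for $n\ge n_0$, and $M_n:=1$ otherwise. Then $\log M_n=o(n)$.

By Lemmas 4.3 and 2.2, the cells meeting $S$ contribute $o(1)$ a.s. to the sum in (12). If $|Z_0|\le L$, the remaining cells contribute at most $L(\mu_n(S^c)+\mu(S^c))$, which tends a.s. to $2L\mu(S^c)$. Letting $S\uparrow\mathbb R^d$ gives (12), and Lemma 2.4 gives b).

Clearly b) implies c), and c) implies a) by Theorem 3.1.

For aperiodic chains, a) implies d) by Lemma 4.4. Conversely, d) implies a) because, for every $l\ge1$,

$$l\,\partial(A)\ge\mathbf E|1_A(X_0)-1_A(X_l)|\ge2\mu(A)(1-\mu(A))-2\alpha(l).\qquad■$$

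**Corollary 4.5** *Let $\mathbb X$ be a stationary ergodic Markov chain. If for some $l\ge1$ the law of $(X_0,X_l)$ is not singular with respect to $\mu\otimes\mu$, then assertion b) of Theorem 4.1 holds.*

**Proof** Let $q$ be the density of the absolutely continuous part. Suppose that $\delta\le\mu(A_j)\le1-\delta$ and $\partial(A_j)\to0$. Along a subsequence, $1_{A_j}$ has a weak limit $\theta$ in $L_2(\mu)$, and $\theta(X_0)=\theta(X_1)$ a.s. By ergodicity, $\theta$ is a constant in $[\delta,1-\delta]$. Approximating $q$ in $L_1(\mu\otimes\mu)$ by sums of product functions, we obtain

$$l\,\partial(A_j)\ge\int_{A_j\times A_j^c}q\,d(\mu\otimes\mu)\to\theta(1-\theta)\int q\,d(\mu\otimes\mu)>0,$$

a contradiction. So a) holds. ■

For example, consider a stationary ergodic system $X_{i+1}=F(X_i)+sW_{i+1}$, where the $W_{i+1}$ have a common density and are independent of the past. For every $s>0$, Corollary 4.5 shows that the partitioning estimator is strongly consistent for all bounded responses. For $s=0$ and atomless $\mu$, Corollary 3.3 shows that no estimator is even weakly consistent for all of them.

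Transition densities are not necessary. Lubotzky, Phillips and Sarnak [11] give finite symmetric sets of rotations of the 2-sphere whose averaging operator has a spectral gap $\kappa>0$. The corresponding random walk has purely atomic transitions and satisfies $\partial(A)\ge2\kappa\,\mu(A)(1-\mu(A))$. Hence assertion b) holds for it as well.
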